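# Sobol-CPI revisited: an Elementary Proof of Nonparametric Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol-CPI (Reyero Lobo, Neuvial and Thirion, 2025) estimates the Total Sobol Index of a feature without refitting the predictive model. Its main guarantee, **nonparametric efficiency**, was obtained by reduction to a general theorem on Hadamard differentiable predictiveness measures. We give a short, self-contained proof from three inequalities: one for the sampler, one for the estimator and one for the target.

The proof also uses **weaker assumptions**. For the usual losses, three of the four deterministic conditions can be deleted. We make explicit two requirements that the original argument uses tacitly, and show that the theorem is false without either of them.

## 1. Introduction

A model that predicts well can also indicate which measurements matter. A common way to quantify this is to ask how much the best achievable risk increases when one feature is withheld. This increase is the Total Sobol Index (TSI).

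The TSI can be estimated by *refitting* the model without the feature, or by *averaging* the fitted model over conditional draws of that feature. Reyero Lobo, Neuvial and Thirion (2025), hereafter RNT, call the second estimator Sobol-CPI. Their Theorem 4.2, which supports their confidence intervals, states that it is nonparametric efficient. Their other two theorems, on double robustness and type-I error, have short direct proofs and are not revisited here. The efficiency theorem instead depends on the general theory of Williamson et al. (2023).

That theory can be avoided. If the optimal predictors were known, the estimator would be the sample mean of a fixed loss difference, and the target would be its population mean. It is therefore enough to show that freezing the predictors at their optimal values changes neither quantity to first order. For the estimator, this is a second-moment computation. For the target, it follows by comparing two minimizers.

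Our contributions are:

- a complete proof of the efficiency theorem from integration by parts, Markov's inequality and the definition of a minimizer;
- the removal of assumptions A2–A4 for nonnegative, almost surely continuous losses;
- two examples showing what must be required of the model at resampled inputs, and of the calibration size.

The whole proof of the theorem is in Appendices A and B. Appendices C and D prove the two complements.

## 2. Framework

### 2.1. Setting

Let $(X,y)\sim P_0$, with $X\in\mathbb R^p$ and $y$ integrable. Fix a coordinate $j$, put $W=X^{-j}$, and write inputs as $x=(w,s)$, where $s$ is the $j$-th coordinate. Define
$$m(X)=\mathbb E[y\mid X],\qquad m_{-j}(W)=\mathbb E[y\mid W],\qquad \nu(W)=\mathbb E[X^j\mid W].$$
Given a loss $\ell$ and a predictor $f$, write $\ell_f(x,y)=\ell(f(x),y)$. We abbreviate $\int g\,dP$ to $Pg$.

As in RNT, under each law considered, the two conditional means have finite risk and minimize the risk in their respective classes of predictors (functions of $x$, and functions of $w$). These classes contain the fitted predictors. In classification, thresholding is included in $\ell$.

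**Definition 2.1 (TSI).** The Total Sobol Index is $\psi(P_0)=P_0D$, where $D=\ell_{m_{-j}}-\ell_m$. For another law $P$, the index $\psi(P)$ is defined using the conditional means under $P$.

We take $D$ to have finite variance, so that the efficiency bound is finite.

There are three independent samples:

- a training set $\mathcal D_{\rm train}$, which yields $\widehat m$ and $\widehat\nu$;
- a calibration set of $K=n_{\rm cal}$ i.i.d. copies $(W'_k,S'_k)$ of $X$;
- an i.i.d. test set of size $n$, with empirical measure $\mathbb P_n$.

The first two sample sizes may depend on $n$.

**Definition 2.2 (Sobol-CPI).** Let $T$ average a function over the calibration residuals:
$$Tf(w)=\frac1K\sum_{k=1}^K f\bigl(w,\ \widehat\nu(w)+S'_k-\widehat\nu(W'_k)\bigr).$$
The Sobol-CPI estimator is $\widehat\psi=\mathbb P_n(\ell_{T\widehat m}-\ell_{\widehat m})$.

A *score* is a bounded function $u$ with $P_0u=0$. For small $|t|$, it defines a law $dP_t=(1+tu)\,dP_0$.

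**Definition 2.3 (Efficiency).** The estimator $\widehat\psi$ is nonparametric efficient if some centered $\varphi\in L^2(P_0)$ satisfies
$$\widehat\psi=\psi(P_0)+\mathbb P_n\varphi+o_P(n^{-1/2}),\tag{1}$$
$$\psi(P_t)=\psi(P_0)+t\,P_0(u\varphi)+o(t)\quad\text{for every score }u.\tag{2}$$

This is the standard notion (van der Vaart, 1998, Section 25.3). Scores are dense among centered square-integrable functions, so (2) determines $\varphi$, the efficient influence function.

RNT leave the norm on predictors unspecified. We allow any norm $\|\cdot\|$ that is monotone, meaning that $|f|\le|g|$ implies $\|f\|\le\|g\|$, and that satisfies $\|1\|=1$ and $P_0|f|\le\|f\|$. Monotonicity is also used in the Lipschitz step of RNT. Every $L^q(P_0)$ norm qualifies, as does the supremum norm on $\mathbb R^p$. This covers all the examples of Williamson et al. (2023).

### 2.2. Related work

RNT split $T\widehat m-m_{-j}$ into model, sampler and Monte Carlo errors, and we keep their split. They treat the last error by the central limit theorem. They then obtain both (1) and (2) by applying Theorem 2 of Williamson et al. (2023) to each risk. That theorem covers criteria that are nonlinear in the distribution. It requires locally uniform Hadamard differentiability and an $O(t)$ bound on the displacement of the minimizer.

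Tang and Westling (2023) observed that linearity in the distribution simplifies these conditions. Their result on pathwise differentiability assumes a quadratic bound on the excess risk and continuity of $f\mapsto\ell_f$ as a map into $L^2(P_0)$. Our proof of (2) needs neither. For variance-based Sobol indices, the influence function is computed directly by Klein et al. (2024) and Dette and Han (2026).

The tools we use are classical. Comparing two minimizers is the argument behind envelope theorems (Danskin, 1967; Milgrom and Segal, 2002). The conditional second-moment bound is the usual sample-splitting argument (Chernozhukov et al., 2018), which Paillard et al. (2026) also apply to feature importance. The estimates on empirical distribution functions can be found in Bobkov and Ledoux (2019). We prove each of these facts where it is needed.

## 3. Theoretical properties of Sobol-CPI

### 3.1. Accuracy of conditional sampling

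**Assumption 3.1 (Additive innovation and Lipschitz regression).** We have $X^j=\nu(W)+\epsilon$, with $\epsilon$ centered and independent of $W$. The function $m$ is $L$-Lipschitz in its $j$-th coordinate.

Under this assumption, $m_{-j}(w)=\mathbb E[m(w,\nu(w)+\epsilon)]$. We use this version of $m_{-j}$ for every $w$.

**Lemma 3.2 (Sampling error).** *Under Assumption 3.1,*
$$\mathbb E\bigl[\|Tm-m_{-j}\|\ \big|\ \mathcal D_{\rm train}\bigr]\le 2L\|\widehat\nu-\nu\|+r_K,$$
*for a deterministic sequence $r_K\to0$ given in Appendix A. Moreover, $r_K=O(K^{-1/2})$ if the norm is that of $L^2(P_0)$, or if $\mathbb E|\epsilon|^q<\infty$ for some $q>2$.*

### 3.2. Asymptotic efficiency

We keep the labels of RNT. As in their article, conditions involving $(f,\widehat f)$ are imposed on both pairs $(m,\widehat m)$ and $(m_{-j},T\widehat m)$. We write $f_t$ for the counterpart of $f$ under $P_t$, and $g$ for a predictor in the class of $f$.

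- **A1.** There are $C,\eta>0$ such that $|P_0(\ell_g-\ell_f)|\le C\|g-f\|^2$ whenever $\|g-f\|\le\eta$.
- **A3.** For each score, $\|f_t-f\|\to0$ as $t\to0$.
- **A4.** For each score $u$, the map $g\mapsto P_0(u\ell_g)$ is continuous at $f$.
- **B1.** $\|\widehat m-m\|=o_P(n^{-1/4})$.
- **B2.** $\operatorname{Var}_{P_0}(\ell_{\widehat f}-\ell_f)=o_P(1)$.
- **B3.** $\|\widehat\nu-\nu\|=o_P(n^{-1/4})$.

Each condition follows from its namesake in RNT. Their Gâteaux derivative $\dot V(g,P_0;h)$ equals $\int\ell_g\,dh$, which gives A4 and B2 as written here. Their sequential form of A1 implies ours, since otherwise one could choose a violating $g_k$ within $1/k$ of $f$ for every $k$. Their A3 asks for the stronger rate $O(t)$. Their differentiability condition A2 is automatic for an expected loss, and we do not use it.

The original proof also uses two conditions that its statement does not display.

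- **C1.** The rate in B1 persists at the resampled inputs: $\|T(\widehat m-m)\|=o_P(n^{-1/4})$.
- **C2.** The calibration size grows fast enough that $r_K=o(n^{-1/4})$.

RNT use C1 when they apply the rate of $\widehat m$ at resampled points. For the supremum norm it follows from B1, because $T$ is an average. Condition C2 corresponds to their central limit step. It places no restriction on $P_0$, since $r_K\to0$. In either case of the last sentence of Lemma 3.2, it holds as soon as $K/\sqrt n\to\infty$.

**Theorem 3.3 (Efficiency; RNT, Theorem 4.2).** *Under Assumption 3.1, A1, A3, A4, B1–B3, C1 and C2, Sobol-CPI is nonparametric efficient, with influence function $\varphi=D-\psi(P_0)$. In particular,*
$$\sqrt n\,\bigl(\widehat\psi-\psi(P_0)\bigr)\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(0,\operatorname{Var}_{P_0}D\bigr).$$

No rate is needed in A3 because the proof of (2) uses only the *sign* of the excess risk: $f$ is at least as good as $f_t$ under $P_0$, and the reverse holds under $P_t$.

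**Other samplers.** The form of the sampler enters only through Lemma 3.2. Consider any sampler whose draws $s_k(w)$ are independent of the test set. Suppose they can be coupled with i.i.d. exact draws $\nu(w)+\epsilon_k$ so that
$$\Bigl\|\frac1K\sum_{k=1}^K|s_k-\nu-\epsilon_k|\Bigr\|=o_P(n^{-1/4}).$$
The same proof then applies, with this condition in place of B3.

### 3.3. Continuous losses

For the usual losses, the comparison of minimizers works without A3 and A4.

**Proposition 3.4.** *Suppose that $\ell\ge0$ and that, for $P_0$-almost every $(x,y)$, the function $\ell(\cdot,y)$ is continuous at $m(x)$ and at $m_{-j}(w)$. Then (2) holds with $\varphi=D-\psi(P_0)$, and A3 and A4 can be deleted from Theorem 3.3.*

This covers the quadratic and logarithmic losses. It also covers the 0–1 loss when neither $m(X)$ nor $m_{-j}(W)$ has an atom at $1/2$.

### 3.4. Necessity of C1 and C2 for the quadratic loss

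**Proposition 3.5.** *Take the quadratic loss and the $L^2(P_0)$ norm.*

1. *Under the other hypotheses of Theorem 3.3, Sobol-CPI is efficient if and only if C1 holds. Those hypotheses do not imply C1.*
2. *There is a Gaussian linear model in which, with $\widehat m=m$ and $\widehat\nu=\nu$, Sobol-CPI is efficient if and only if $K/\sqrt n\to\infty$.*

Thus neither condition can be omitted from the theorem. The failure in part 1 is an instance of the extrapolation problem described by Hooker et al. (2021): even a very accurate sampler can leave the support of $P_0$, where an $L^2(P_0)$ rate gives no information.

## 4. Conclusion

Sobol-CPI is efficient because, to first order, the estimator and its target are the sample and population means of the same function $D$. Each of these two facts takes a few lines once the sampling error is bounded. Like the original proof, ours needs $T\widehat m$ to be independent of the test set. Reusing test residuals for calibration would require a separate argument.

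## References

- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261(1259).
- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21, C1–C68.
- Danskin, J. M. (1967). *The Theory of Max-Min and its Application to Weapons Allocation Problems.* Springer.
- Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.
- Hooker, G., Mentch, L. and Zhou, S. (2021). Unrestricted permutation forces extrapolation: variable importance requires at least one more model, or there is no free variable importance. *Statistics and Computing* 31, 82.
- Klein, T., Lagnoux, A., Rochet, P. and Nguyen, T. M. N. (2024). Asymptotic efficiency for Sobol' and Cramér–von Mises indices under two designs of experiments. arXiv:2407.15468.
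- Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.
- Paillard, J., Reyero Lobo, A., Engemann, D. A. and Thirion, B. (2026). Aggregate models, not explanations: improving feature importance estimation. arXiv:2602.11760.
- Reyero Lobo, A., Neuvial, P. and Thirion, B. (2025). Conditional Feature Importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.
- Tang, Z. and Westling, T. (2023). Nonparametric assessment of variable selection and ranking algorithms. arXiv:2308.11593.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association* 118, 1645–1658.

## Appendix A. Proof of Lemma 3.2 (Sampling error)

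Put $\delta=\widehat\nu-\nu$ and $\epsilon_k=S'_k-\nu(W'_k)$. Let $F$ be the distribution function of $\epsilon$, and let $F_K$ be the empirical distribution function of the $\epsilon_k$. The function $g_w(e)=m(w,\nu(w)+e)$ is $L$-Lipschitz, and
$$Tm(w)=\frac1K\sum_k g_w\bigl(\epsilon_k+\delta(w)-\delta(W'_k)\bigr),\qquad m_{-j}(w)=\int g_w\,dF.$$
Hence, with $\rho(w)=\int g_w\,d(F_K-F)$,
$$|Tm(w)-m_{-j}(w)|\le L|\delta(w)|+\frac LK\sum_k|\delta(W'_k)|+|\rho(w)|.\tag{3}$$
Since $\epsilon$ is integrable, integration by parts gives, for every $w$,
$$|\rho(w)|=\Bigl|\int g_w'(e)\,(F_K-F)(e)\,de\Bigr|\le L\int|F_K-F|.$$
Take norms in (3), then average over the calibration set. Since $P_0|\delta|\le\|\delta\|$, the stated bound follows with $r_K=L\,\mathbb E\int|F_K-F|$.

**Size of $r_K$.** Let $v=F(1-F)$. It is integrable, because $v(e)\le\mathbb P(|\epsilon|\ge|e|)$. As $F_K(e)$ is an average of i.i.d. Bernoulli variables,
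$$\mathbb E|F_K(e)-F(e)|\le\min\bigl\{2v(e),\sqrt{v(e)/K}\bigr\}.$$
Thus $r_K\to0$ by dominated convergence. A moment of order $q>2$ makes $\sqrt v$ integrable, and then $r_K=O(K^{-1/2})$.

For the $L^2(P_0)$ norm we take instead $r_K=\|m\|/\sqrt K$. This is valid because $\mathbb E\|\rho\|^2=\mathbb E[\operatorname{Var}(m(X)\mid W)]/K\le\|m\|^2/K$. ∎

## Appendix B. Proof of Theorem 3.3 (Efficiency)

We use Markov's inequality in conditional form: if $U_n\ge0$ and $\mathbb E[U_n\mid\mathcal G_n]=o_P(1)$, then $U_n=o_P(1)$. Indeed, for $a>0$, we have $\mathbb P(U_n>a)\le\mathbb E\min\{1,\mathbb E[U_n\mid\mathcal G_n]/a\}\to0$.

By Lemma 3.2, B3 and C2, this gives $\|Tm-m_{-j}\|=o_P(n^{-1/4})$. Since
$$T\widehat m-m_{-j}=T(\widehat m-m)+(Tm-m_{-j}),$$
B1 and C1 show that $\|\widehat f-f\|=o_P(n^{-1/4})$ for both pairs $(f,\widehat f)$.

**The estimator.** Fix either pair and let $d=\ell_{\widehat f}-\ell_f$. Let $\mathcal G_n$ be generated by the training and calibration sets. Given $\mathcal G_n$, the function $d$ is fixed and the test points are i.i.d. On the event $\|\widehat f-f\|\le\eta$, whose probability tends to one, A1 gives
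$$\mathbb E\bigl[n(\mathbb P_nd)^2\mid\mathcal G_n\bigr]=n(P_0d)^2+\operatorname{Var}_{P_0}d\le C^2n\|\widehat f-f\|^4+\operatorname{Var}_{P_0}d.\tag{4}$$
The right side is $o_P(1)$ by the rate just obtained and B2. Hence $\mathbb P_nd=o_P(n^{-1/2})$. Subtracting the results for the two pairs gives $\widehat\psi=\mathbb P_nD+o_P(n^{-1/2})$, which is (1).

**The target.** Fix a score $u$ and let $d_t=\ell_{f_t}-\ell_f$. Since $f_t$ minimizes the risk under $P_t$, and $f$ minimizes it under $P_0$,
$$0\ \ge\ P_td_t\ =\ P_0d_t+t\,P_0(ud_t)\ \ge\ t\,P_0(ud_t).\tag{5}$$
By A3 and A4, $P_0(ud_t)\to0$. Hence $P_td_t=o(t)$. Subtracting the results for $f=m_{-j}$ and $f=m$ gives
$$\psi(P_t)=P_tD+o(t)=\psi(P_0)+t\,P_0(uD)+o(t).$$
This is (2), because $P_0u=0$. The Gaussian limit follows from (1) and the central limit theorem. ∎

## Appendix C. Proof of Proposition 3.4 (Continuous losses)

A3 and A4 were used only to show that $P_td_t=o(t)$. By rescaling, assume $|u|\le1$. Let $V=X$ if $f=m$, and $V=W$ if $f=m_{-j}$. Bayes' formula gives
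$$f_t(V)-f(V)=\frac{t\,\mathbb E[(y-f(V))u\mid V]}{1+t\,\mathbb E[u\mid V]}\longrightarrow0\quad\text{a.s.}\tag{6}$$
By continuity of the loss, $d_t\to0$ almost surely. Since $\ell\ge0$, the negative part satisfies $d_t^-\le\ell_f$. Dominated convergence gives $P_0d_t^-\to0$.

Optimality of $f$ means that $P_0d_t^+\ge P_0d_t^-$. Together with optimality of $f_t$, this yields, for $|t|<1$,
$$0\ge P_td_t\ge(1-|t|)P_0d_t^+-(1+|t|)P_0d_t^-\ge-2|t|\,P_0d_t^-=o(t).\qquad∎$$

## Appendix D. Proof of Proposition 3.5 (Necessity)

For the quadratic loss, $P_0(\ell_g-\ell_f)=\|g-f\|^2$, so A1 holds. When $y\in L^2(P_0)$, formula (6) gives A3, even with rate $O(t)$, and Cauchy–Schwarz gives A4. By Proposition 3.4 and the uniqueness of $\varphi$, efficiency is equivalent to $\widehat\psi-\mathbb P_nD=o_P(n^{-1/2})$.

**Part 1.** For each pair, $\mathbb P_nd$ has conditional mean $\|\widehat f-f\|^2$. By B2, its conditional variance is $o_P(1/n)$. Using B1, we obtain
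$$\widehat\psi-\mathbb P_nD=\|T\widehat m-m_{-j}\|^2+o_P(n^{-1/2}).$$
Since $\|Tm-m_{-j}\|=o_P(n^{-1/4})$, efficiency is equivalent to C1.

To see that C1 can fail, take three independent variables: $W$ uniform on $[-1,1]$, $X^j$ uniform on $\{-1,1\}$, and $\xi\sim\mathcal N(0,1)$. Let $y=X^j+\xi$, so that $m(w,s)=s$ and $m_{-j}=\nu=0$. Choose
$$K=n,\qquad\widehat\nu(w)=w/n,\qquad\widehat m(w,s)=s+n^{-1/8}\,\mathbf 1\{|s|\ne1\}.$$
Assumption 3.1, B3 and C2 hold. Since $\widehat m=m$ almost surely, B1 holds, and so does B2 for the full model. With $\bar\epsilon=K^{-1}\sum_k\epsilon_k$, we have
$$\sup_{|w|\le1}|T\widehat m(w)|\le|\bar\epsilon|+2/n+n^{-1/8}=o_P(1).$$
This gives B2 for the restricted model, where $d=(T\widehat m)^2-2y\,T\widehat m$.

However, each resampled coordinate $S'_k+(w-W'_k)/n$ equals $\pm1$ for at most two values of $w$. Therefore $\|T(\widehat m-m)\|=n^{-1/8}$, and C1 fails.

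**Part 2.** Let $W,X^j,\xi$ be independent standard Gaussians, with $y=X^j+\xi$, $\widehat m=m$ and $\widehat\nu=\nu=0$. Then $T\widehat m=\bar\epsilon$, and
$$\sqrt n\,(\widehat\psi-\mathbb P_nD)=\sqrt n\,(\bar\epsilon^{\,2}-2\bar\epsilon\,\mathbb P_ny)\overset{\mathcal L}{=}\frac{\sqrt n}{K}N^2-\frac{2\sqrt2}{\sqrt K}NN',$$
where $N$ and $N'$ are independent standard Gaussians.

If $K/\sqrt n\to\infty$, this tends to zero in probability. Otherwise, $\sqrt n/K\ge c>0$ along a subsequence. The right side is then at least $c$ on the event $\{|N|\ge1,\ NN'\le0\}$, which has fixed positive probability, so efficiency fails. ∎
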